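# Probing the K Likeliest Cells Minimizes the Time to a Correct Detection in Wiener Anomaly Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—One of $M$ processes is anomalous, and $K$ processes can be observed at a time. Cohen and Zhao showed that their deterministic DGF policy is optimal to first order as the error probability vanishes, and left exactly optimal multi-process probing open. We solve this problem for Wiener processes with a known drift, with the time to a correct declaration as the criterion. For every $M$, $K$ and prior, any strategy can be replaced by one that always observes the $K$ processes of highest posterior probability. With a suitable, possibly randomized, stopping rule, the replacement is at least as likely to have declared the right process by every time. This selection rule is therefore exactly optimal under any deadline or discount rate. For the Bayes risk with a linear time cost, it is optimal within a factor $1/(1-\bar R)$, where $\bar R$ is the minimal risk under the uniform prior.

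The same results hold in discrete time for symmetric ternary observations that satisfy a log-concavity condition, under a uniform or lattice prior. An example shows that log-concavity cannot be dropped. For general distributions, the rule is asymptotically optimal in the weak-signal limit under a Lindeberg condition.

***Index Terms***—Anomaly detection, active hypothesis testing, optimal scanning, multiple probes, optimal stopping.

## I. Introduction

A target lies in one of $M$ cells, and a decision maker can probe $K$ cells at once. Probing a cell gives observations with distribution $g$ if it holds the target and $f$ otherwise. The decision maker chooses where to probe, when to stop, and which cell to declare. The aim is to be correct as early as possible. The model describes, for example, a receiver with $K$ tuners searching $M$ channels, or $K$ monitors looking for a compromised host.

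### A. From Asymptotic to Exact Optimality

Cohen and Zhao [1] treated this problem within Chernoff's sequential design of experiments [2]. Their DGF policy ranks the cells by accumulated log-likelihood ratio (LLR). When the Kullback–Leibler divergences satisfy $D(g\|f)\ge D(f\|g)/(M-1)$, it probes the first $K$ cells. They proved that its Bayes risk is asymptotically minimal as the cost $c$ per step tends to zero.

The randomized Chernoff test has the same guarantee, yet it is much slower in the simulations of [1]. First-order theory does not separate the two rules, and it leaves room for a third rule that is better than both. Exact optimality with several probes is listed as open in [1, Sec. I-C].

Two features make the question hard. With $K\ge2$, several likelihoods move at once, so the posterior is no longer described by a single number, even under a uniform prior. Also, the answer depends on the criterion: already for $K=1$, probing the leader need not minimize the mean search time when the prior is not uniform [8], [9].

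### B. Main Results

Let the *detection time* $\tau_d$ be the stopping time if the declaration is correct, and $\infty$ otherwise. Its distribution records both the error probability and the delay. In this paper, the *DGF rule* is the selection rule that probes the $K$ cells of highest posterior probability.

We obtain exact results in two models. The first is the Wiener model with any prior. The second is the discrete-time model of [1] with symmetric log-concave ternary observations and a lattice prior, such as the uniform one. In both, for all $M$ and $K$:

1. For every continuous nonincreasing reward $u$ that vanishes at infinity, the DGF rule with a deterministic stopping rule maximizes $\mathbf E\,u(\tau_d)$ (Theorem 1).
2. For every strategy, the DGF rule with a suitable randomized stopping rule has a detection time that is stochastically no larger (Theorem 2).
3. For the Bayes risk of [1], the DGF rule with a suitable stopping rule is optimal within a factor $1/(1-\bar R)$, where $\bar R$ is the minimal risk under the uniform prior (Theorem 3). The excess risk is $O(c^2\log^2(1/c))$, against the $o(c\log(1/c))$ given by first-order optimality.

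For general $f$ and $g$, Theorem 4 gives a limiting form of the first statement as the signal becomes weak, under a Lindeberg condition. Section V shows that exact optimality fails for binary symmetric observations.

These results establish optimality of the selection rule of [1]. The best stopping rule depends on the criterion, and we do not claim that it is the threshold rule of [1].

### C. Related Work

Asymptotically optimal tests for general active hypothesis testing are developed in [2]–[4]. The deterministic approach of [1] is extended to heterogeneous processes in [5].

The exact results we know for this search model use a single probe. Posner and Rumsey [6] and Zigangirov [7] proposed following the leader among Wiener processes. Ernst, Rogers and Zhou [8] found nonuniform priors for which this fails to minimize the mean time to reach a given confidence. Simchi, Kochman and Sabag [9] recently proved that it does minimize that time, and the Bayes risk, under the uniform prior. They also solved the three-cell Bayes problem for general priors, where the runner-up must sometimes be probed.

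For a fixed horizon, Castañón [11] solved the single-probe problem with symmetric observations in discrete time. Doerks, Ekström and Tolonen-Weckström [10] solved its Wiener counterpart. Our Wiener results allow any number of probes, any prior and adaptive stopping together. They contain the optimality of following the leader in [10]. They do not contain the results of [9], which concern the unconditional mean time.

The proofs in [9] and [10] use explicit formulas, whereas we never compute the value function. We show instead that one inequality is preserved by both the probing step and the stopping step of dynamic programming.

Several tools come from earlier work. Exchanging the order of observations is a classical device in search [11]. Propagating inequalities between differences of a value function is familiar from parallel-machine scheduling [12]. Describing a continuous-time index rule through running minima goes back to Mandelbaum [13]. Smoothing a discrete Bellman inequality is a technique of Krylov [14].

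### D. Organization

Section II defines the models and criteria. Section III states the exact results, and Section IV treats general distributions. Section V gives the counterexample, and Section VI concludes. Full proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

Let $1\le K<M$. The target location $\theta$ has prior $\pi$, with all $\pi_m>0$. We write $\mathbf P_0$ and $\mathbf E_0$ for a reference law under which no cell holds a target.

*Discrete time.* At each step, $K$ distinct cells are probed. Each yields a conditionally independent observation, with distribution $g$ at the target and $f$ elsewhere. The two distributions are mutually absolutely continuous. The *score* $S_m(n)$ is $\log\pi_m$ plus the sum of the LLRs $\log(g/f)$ collected from cell $m$ in the first $n$ steps.

**Definition 1.** The *ternary model* is the discrete-time model with observations in $\{+1,0,-1\}$ and
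$$
f=(p,r,q),\qquad g=(q,r,p),\qquad 0<p<q,\qquad r^2\ge pq, \tag{1}
$$
in which every ratio $\pi_i/\pi_j$ is an integer power of $\rho=q/p$.

This describes a sensor that reports "alarm", "inconclusive" or "clear". The log-concavity condition $r^2\ge pq$ holds whenever $r\ge1/3$. The uniform prior is always allowed.

*Continuous time.* Each cell carries a Wiener process, with drift one at the target and zero elsewhere. Any other known drift reduces to this case by scaling. The effort $a(t)$ takes values in
$$
\mathcal A=\Big\{a\in[0,1]^M:\ \sum_m a_m=K\Big\},
$$
and $N_m(t)=\int_0^t a_m(s)\,ds$ is the time spent on cell $m$. We use the usual weak formulation.

**Definition 2.** A selection rule in the *Wiener model* consists of a filtered probability space with measure $\mathbf P_0$, a progressively measurable process $a(t)\in\mathcal A$, and continuous martingales $Y_m$ with $Y_m(0)=0$ and $\langle Y_i,Y_j\rangle=\mathbf 1\{i=j\}N_i$. The scores are
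$$
S_m(t)=\log\pi_m+Y_m(t)-N_m(t)/2 .
$$

In both settings, put $Z_m=e^{S_m}$. Each $Z_m$ is a $\mathbf P_0$-martingale. For an event $H$ observable by time $t$, the joint law with the target is given by
$$
\mathbf P(H,\ \theta=m)=\mathbf E_0[Z_m(t);H]. \tag{2}
$$

A *strategy* $\Gamma$ consists of a selection rule, a stopping time $\tau\le\infty$ and a declaration $\delta$ made at time $\tau$. All three may be randomized. Never stopping counts as an error.

### B. Objective

The detection time and error probability are
$$
\tau_d=\begin{cases}\tau,&\tau<\infty\text{ and }\delta=\theta,\\ \infty,&\text{otherwise,}\end{cases}
\qquad P_e=\mathbf P(\tau_d=\infty).
$$
Let $\mathcal U$ be the set of continuous nonincreasing functions $u:[0,\infty]\to[0,1]$ with $u(\infty)=0$. For $u\in\mathcal U$, we seek to maximize
$$
J_u(\Gamma)=\mathbf E\,u(\tau_d)=\mathbf E_0\big[u(\tau)Z_\delta(\tau);\ \tau<\infty\big]. \tag{3}
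$$

We also consider the Bayes risk of [1], $R(\Gamma)=P_e+c\,\mathbf E\tau$ with $c>0$. Its infimum is $R^*(\pi)$, and $\bar R$ is the value of $R^*$ at the uniform prior. Stopping at once shows that $\bar R\le 1-1/M$.

### C. Notations

Write $\|z\|=\sum_m|z_m|$ and $G(z)=\max_m z_m$. A *top set* of $z$ is a set $A$ of $K$ indices with $z_i\ge z_j$ for all $i\in A$ and $j\notin A$. The gap between the two highest scores is $\Delta S(t)$.

For $u\in\mathcal U$, the value function $V(t,z)$ is $\|z\|$ times the supremum of $J_{u(t+\cdot)}$ under the prior $z/\|z\|$. It extends continuously to vectors with zero coordinates.

## III. Exact Optimality of the DGF Rule

### A. The DGF Rule

In discrete time, the DGF rule probes a top set of the current scores, with ties broken in any fixed way. In the Wiener model, it requires
$$
a(t)\in\arg\max_{a\in\mathcal A}\ \sum_m a_mS_m(t)\qquad\text{for almost every }t. \tag{4}
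$$
Lemma 4 shows that such a rule exists, is unique in law, and probes exactly $K$ cells at almost every time.

In the ternary and Wiener models, the two divergences are equal. This is therefore the selection rule of [1], with the LLR sums started at $\log\pi_m$. A *DGF strategy* uses this rule, stops at some time, and declares a cell of highest score.

### B. Performance Analysis

**Theorem 1 (exact optimality).** *Consider the Wiener model or the ternary model, and let $u\in\mathcal U$. The DGF strategy with stopping time*
$$
\tau^*=\inf\{t:\ V(t,Z(t))=u(t)\,G(Z(t))\} \tag{5}
$$
*maximizes $J_u$ over all strategies.*

*Proof.* The full proof is in Appendices A–C, and we outline it here. Call a symmetric function of the likelihoods *ordered* if one more observation of a likelier cell is always worth at least as much as one more observation of a less likely cell. If the future value is ordered, then probing a top set is optimal.

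In the ternary model, Lemma 1 shows that a probing step preserves this property, and Lemma 2 shows that the option to stop preserves it too. Backward induction proves the theorem in that model. The Wiener case follows by a diffusion limit, which we carry out both for the DGF rule and for the bound on competing strategies. ∎

The selection rule in Theorem 1 does not depend on $u$. This leads to a statement that involves no reward function.

**Theorem 2 (stochastic dominance).** *In the Wiener model and in the ternary model, for every strategy $\Gamma$ there is a DGF strategy $\Gamma^*$, with a possibly randomized stopping time, such that*
$$
\mathbf P(\tau_d\le t\mid\Gamma^*)\ \ge\ \mathbf P(\tau_d\le t\mid\Gamma)\qquad\text{for all }t\ge0. \tag{6}
$$

**Corollary 1.** *In both models:*

*(a) Among strategies that stop by a deadline $t$ (an integer in discrete time), the DGF strategy that stops at $t$ has the smallest error probability.*

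*(b) For every strategy with $P_e<1$, some DGF strategy has no larger $P_e$ and no larger mean delay of a correct detection, $\mathbf E[\tau\mid\tau_d<\infty]$.*

*Proof.* See Appendix D. ∎

### C. Comparison with the Minimal Bayes Risk

Let $u_c(t)=e^{-ct}$ in the Wiener model and $u_c(t)=(1+c)^{-t}$ in the ternary model. Let $\Gamma_c$ be the strategy of Theorem 1 for $u=u_c$.

**Theorem 3.** *In the Wiener model and in the ternary model, for every $c>0$,*
$$
R^*(\pi)\ \le\ R(\Gamma_c)\ \le\ \frac{R^*(\pi)}{1-\bar R}. \tag{7}
$$
*Moreover, there is $b\in(0,1]$, independent of the prior, such that $\Gamma_c$ does not stop while $\Delta S<-\log b$, and stops no later than when the posterior odds of the leading cell reach $1/b$.*

*Proof.* See Appendix E. ∎

Fix the model and let $c\to0$. By [1, Thm. 1], both $R^*(\pi)$ and $\bar R$ are $O(c\log(1/c))$. In the Wiener model, this follows by probing in unit time slots. Hence
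$$
R(\Gamma_c)-R^*(\pi)=O\big(c^2\log^2(1/c)\big),
$$
which is a vanishing fraction of the cost of one time step.

The factor in (7) cannot be replaced by one in general, because following the leader is not always Bayes optimal for $K=1$ and $M=3$ [9, Sec. III-C]. The Bayes risk charges for time even when the search fails, so an unlikely hypothesis can have negative marginal value. Under (3), all marginal values are nonnegative, and Lemma 2 relies on this. We do not determine when the DGF rule minimizes the Bayes risk exactly for $K\ge2$.

## IV. Extension to General Distributions

For a pair $(f,g)$, let $\xi=g(y)/f(y)$ with $y\sim f$, and let $h=\mathbf E_0(\xi-1)^2$. A sequence of pairs is a *weak-signal sequence* if $0<h\to0$ and
$$
\mathbf E_0\big[(\xi-1)^2;\ |\xi-1|>\epsilon\big]=o(h)\qquad\text{for every }\epsilon>0. \tag{8}
$$
No symmetry is assumed. Examples are Gaussian pairs whose mean shift tends to zero and exponential pairs whose rate ratio tends to one.

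**Theorem 4.** *Fix $M$, $K$, $\pi$ and $u\in\mathcal U$. Along any weak-signal sequence,*
$$
\sup_{\Gamma}\ \mathbf E\,u(h\tau_d)\qquad\text{and}\qquad\sup_{\Gamma\text{ a DGF strategy}}\mathbf E\,u(h\tau_d)
$$
*both converge to the optimal value $V(0,\pi)$ of the Wiener model.*

*Proof.* See Appendix C. ∎

In this regime, the search is long because each observation is weak. The error probability need not be small.

## V. A Numerical Example

Symmetry of the observations suffices for the single-probe, fixed-horizon result of [11]. With several probes it does not.

**Proposition 1.** *Let $f$ and $g$ be as in (1), except that $r=0$. Take $M=4$, $K=3$, the uniform prior and a deadline of three steps. Some strategy has an error probability smaller than that of the DGF rule by $\tfrac34(q-p)p^4q^4$.*

*Proof.* Let $x_m$ be the sum of the observations from cell $m$, and let $X=\max_m x_m$ after three steps. By (2), declaring a leading cell succeeds with probability $\frac14\mathbf E_0\rho^X$.

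With $\mathbf P_0$-probability $p^3$, the first step gives $x=(1,1,1,0)$. The DGF rule then probes cells 1, 2, 3. Change only this decision, and probe cells 1, 2, 4 instead. Given this state, $X\in\{0,1,2,3\}$ under both choices, with the following conditional distribution functions.

| $k$ | DGF: $F(k)$ | Modified: $F'(k)$ | $\rho^k\,(F(k)-F'(k))$ |
|---|---|---|---|
| 0 | $q^6$ | $q^5$ | $-pq^5$ |
| 1 | $(1-p^2)^3$ | $p^2q^3+2pq^4(1+p)+q^4(1+p)$ | $q^4(1+3p+3p^2)$ |
| 2 | $(1-p^2)^3$ | $(1-p^2)^2$ | $-q^4(1+p)^2$ |

The three terms of $F'(1)$ correspond to two, one or none of cells 1 and 2 rising in the second step.

The conditional mean of $\rho^X$ is $\rho^3-(\rho-1)\sum_{k=0}^2\rho^kF(k)$, and likewise for $F'$. The last column sums to $3p^2q^4$. The gain is therefore $\frac14p^3(\rho-1)\cdot3p^2q^4=\frac34(q-p)p^4q^4$. ∎

## VI. Conclusion

For Wiener observations with any prior, probing the $K$ likeliest cells loses nothing in the distribution of the time to a correct detection. Only the stopping rule has to be adapted to a deadline, a discount rate or an error constraint. The same holds in the ternary model. Since it fails for binary symmetric observations, a natural next question is which other discrete-time models share this property. The discrete-time Gaussian case is not settled here.

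## VII. Appendix

We use standard results of stochastic calculus as presented in [16].

### A. Proof of Theorem 1 for the Ternary Model

Consider first any discrete-time model, with each step lasting $h>0$ time units. For $z\in[0,\infty)^M$, define
$$
V^h(t,z)=\sup_\Gamma\sum_m z_m\,\mathbf E\big[u(t+h\tau_d)\mid\theta=m\big].
$$
Call a function *regular* if it is symmetric, convex, positively homogeneous and nondecreasing in each coordinate.

The function $V^h(t,\cdot)$ is a supremum of a permutation-invariant family of linear forms with coefficients in $[0,u(t)]$, so it is regular. If $\omega$ is the modulus of continuity of $u$, then
$$
u(t)G(z)\le V^h(t,z)\le u(t)\|z\|,\qquad
|V^h(t,z)-V^h(t',z')|\le\omega(|t-t'|)\|z\|+\|z-z'\|. \tag{9}
$$

Define
$$
T_mF(z)=\mathbf E_0F(z_1,\dots,\xi z_m,\dots,z_M),\qquad T_A=\prod_{m\in A}T_m,\qquad BF=\max_{|A|=K}T_AF .
$$
The operators $T_m$ commute and fix linear functions, and $B$ preserves regularity. The Bellman equation is
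$$
V^h(t,\cdot)=\max\{u(t)G,\ BV^h(t+h,\cdot)\}. \tag{10}
$$
It follows by backward induction when stopping is forced at a finite time $t_0$. Forcing changes the value by at most $u(t_0)\|z\|$, so we may let $t_0\to\infty$.

Now consider the ternary model. Let $z^{m+}$ and $z^{m-}$ denote $z$ with coordinate $m$ multiplied and divided by $\rho$. Then
$$
T_mF(z)=pF(z^{m+})+rF(z)+qF(z^{m-}).
$$
The vector $Z(n)$ stays in the set $\mathcal L$ of positive vectors whose coordinate ratios are integer powers of $\rho$. On $\mathcal L$, $z_i>z_j$ implies $z_i\ge\rho z_j$.

**Definition 3.** A symmetric function $F$ is *ordered* if $T_iF(z)\ge T_jF(z)$ whenever $z\in\mathcal L$ and $z_i\ge z_j$.

When $z_i=z_j$, symmetry gives equality, so only the case $z_i>z_j$ needs checking.

**Lemma 1.** *Let $F$ be ordered. Then $BF(z)=T_AF(z)$ for every $z\in\mathcal L$ and every top set $A$ of $z$, and $BF$ is ordered.*

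*Proof.* If $z_i\ge z_j$ and the set $A'$ contains neither $i$ nor $j$, then
$$
T_{A'}(T_i-T_j)F(z)\ge0, \tag{11}
$$
because $T_{A'}$ leaves coordinates $i$ and $j$ unchanged. Any set of $K$ cells can be turned into a given top set by such exchanges. This proves the first assertion.

The function $BF$ is symmetric. Fix $z\in\mathcal L$ with $z_i>z_j$, and rank the cells other than $j$. Let $Q$ be the set of the first $K-1$ of them, and let $k$ be the next one.

*Case 1: $z_j<z_k$.* The set $A=Q\cup\{k\}$ is a top set at $z$, $z^{j+}$ and $z^{j-}$. Hence $T_jBF(z)=T_jT_AF(z)$.

If $i\in A$, this equals $T_iT_{(A\setminus\{i\})\cup\{j\}}F(z)$, which is at most $T_iBF(z)$. If $i\notin A$, then by (11) it is at most $T_iT_AF(z)\le T_iBF(z)$.

*Case 2: $z_j\ge z_k$.* Now $z_i>z_k$, so $i\in Q$. The set $Q\cup\{j\}$ is a top set at $z$ and at $z^{j+}$. At $z^{j-}$, the set $Q\cup\{l\}$ is a top set for some $l\in\{j,k\}$. Thus
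$$
T_jBF(z)=p\,T_QT_jF(z^{j+})+r\,T_QT_jF(z)+q\,T_QT_lF(z^{j-}).
$$
On the other hand, $T_iBF(z)\ge T_iT_QT_jF(z)=T_j(T_QT_iF)(z)$. For $m\in\{j,k\}$, put
$$
D_m=T_{Q\setminus\{i\}}(T_i-T_m)F .
$$
Subtracting gives
$$
(T_i-T_j)BF(z)\ \ge\ p\,T_iD_j(z^{j+})+r\,T_iD_j(z)+q\,T_iD_l(z^{j-}). \tag{12}
$$
By (11), $D_m(w)\ge0$ whenever $w_i\ge w_m$. Also, $D_j$ changes sign when coordinates $i$ and $j$ are exchanged.

Expand each $T_i$ in (12), which gives nine terms. The last three are nonnegative, since $z_i/\rho\ge z_j\ge z_k$.

Among the first six, only the term in which $j$ rises and $i$ falls can be negative, and only if $z_i=\rho z_j$. In that event, its argument is $z$ with coordinates $i$ and $j$ exchanged, so the term equals $-pq\,D_j(z)$. The term in which neither coordinate moves is $r^2D_j(z)$. Their sum is nonnegative by (1). ∎

**Lemma 2.** *If $C$ is regular and ordered and $\kappa\ge0$, then $F=\max\{\kappa G,C\}$ is regular and ordered.*

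*Proof.* Regularity is clear. Fix $z\in\mathcal L$ with $z_i>z_j$, and choose $m$ with $z_m=G(z)$. Then $m\ne j$.

Put $W(w)=C(w)-\kappa w_m$. This function is positively homogeneous and is nondecreasing in every coordinate except possibly $m$. We have $F(w)\ge\kappa w_m+W^+(w)$ for all $w$, where $W^+=\max\{W,0\}$. Equality holds at $z$, $z^{j+}$ and $z^{j-}$, because coordinate $m$ is maximal at these points. It therefore suffices to show $T_iW^+(z)\ge T_jW^+(z)$.

For $l\in\{i,j\}$, write $\alpha_l=pW(z^{l+})$ and $\beta_l=qW(z^{l-})$. We must show that
$$
\alpha_j^++\beta_j^+\ \le\ \alpha_i^++\beta_i^+ . \tag{13}
$$
By monotonicity in coordinate $j$, $\beta_j>0$ implies $\alpha_j>0$. The left side of (13) is therefore $0$, $\alpha_j$ or $\alpha_j+\beta_j$. Since $C$ is ordered, $\alpha_j+\beta_j\le\alpha_i+\beta_i$. It remains to show that $\alpha_j\le\max\{\alpha_i,\beta_i\}$.

*Case 1: $m=i$.* The vector $\rho z^{i-}$ agrees with $z^{j+}$ in coordinate $i$ and is at least as large elsewhere. Since $q=p\rho$,
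$$
\beta_i=pW(\rho z^{i-})\ge pW(z^{j+})=\alpha_j .
$$

*Case 2: $m\ne i$.* The pair $(z_i,\rho z_j)$ is a convex combination of $(z_i+(\rho-1)z_j,\ z_j)$ and its reversal. Moreover, $z_i+(\rho-1)z_j\le\rho z_i$. Convexity, symmetry and monotonicity give $C(z^{j+})\le C(z^{i+})$. Hence $\alpha_j\le\alpha_i$. ∎

We now prove the theorem, taking $h=1$ so that $V^h=V$. By Lemma 2 with $C=0$, the terminal value $u(t_0)G$ is ordered. Lemmas 1 and 2 then show that all finite-horizon values are ordered. Letting $t_0\to\infty$, so is $V(n,\cdot)$.

By Lemma 1, the DGF rule attains the maximum defining $B$ in (10). Under this rule, $V(n\wedge\tau^*,Z(n\wedge\tau^*))$ is therefore a $\mathbf P_0$-martingale. Since $\mathbf E_0[V(n,Z(n));\tau^*>n]\le u(n)\to0$, the strategy has reward $V(0,\pi)$. ∎

### B. The Diffusion Limit

In this subsection we work along a weak-signal sequence, indexed by $h$, with priors $\pi^h\to\pi$. Each step lasts $h$ time units. We apply $T_A$ also to functions of $x=\log z$, and put $L_m=\frac12(\partial_{x_m}^2-\partial_{x_m})$.

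**Lemma 3.** *Let $\Phi(t,x)$ be smooth, and suppose that $\Phi$ and its derivatives up to order three are bounded by $C\|e^x\|$. Then*
$$
T_A\Phi(t+h,x)-\Phi(t,x)=h\Big(\partial_t+\sum_{m\in A}L_m\Big)\Phi(t,x)+o(h)\|e^x\|,
$$
*uniformly in $t$, $x$, $A$ and all $\Phi$ with the same constant $C$.*

*Proof.* Expand $w\mapsto\Phi(t+h,x+\log w)$ to second order at $w=\mathbf 1$, in the coordinates $m\in A$. The remainder is at most a constant times
$$
\|e^x\|\sum_{m\in A}\min\{|w_m-1|^2,|w_m-1|^3\}.
$$
This follows from Taylor's theorem when all $|w_m-1|\le\frac12$, and from the growth bounds otherwise.

Substitute independent copies of $\xi$ for the $w_m$. The linear and mixed terms have mean zero. The squared terms give $hL_m\Phi$, and the remainder has mean $o(h)\|e^x\|$ by (8). Expanding in time completes the proof. ∎

Let $S^h$ be the scores under the discrete DGF rule, and let $N^h$ be $h$ times the probe counts. Interpolate both linearly between multiples of $h$.

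**Lemma 4.** *The Wiener model has a selection rule satisfying (4). Under any such rule, $a(t)\in\{0,1\}^M$ for almost every $t$, and the law of $(S,N)$ is the same. Under $\mathbf P_0$, $(S^h,N^h)$ converges to $(S,N)$ in law, for the topology of locally uniform convergence.*

*Proof.* *Step 1: A deterministic uniqueness statement.* Let $w_1,\dots,w_M$ be continuous nonincreasing functions. A *flat level* of $w_m$ is a value that it takes on an interval of positive length. Suppose that no two of the functions share a flat level. We claim that at most one Lipschitz path $N$ with $N(0)=0$ satisfies
$$
\dot N(t)\in\arg\max_{a\in\mathcal A}\ \sum_m a_m\,w_m(N_m(t))\qquad\text{for almost every }t. \tag{14}
$$

Let $N$ and $N'$ be two solutions. Suppose that $\sum_m(N_m-N'_m)^+$ has a positive derivative on a set of positive measure. At almost every time in that set, there are $i$ and $j$ with
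$$
N_i>N_i',\qquad \dot N_i>\dot N_i',\qquad N_j<N_j',\qquad\dot N_j<\dot N_j' .
$$
Here we used that both velocities sum to $K$, and that $\dot N_j=\dot N_j'$ almost everywhere on $\{N_j=N_j'\}$.

In particular, $\dot N_i>0$ and $\dot N_j<1$, while $\dot N_j'>0$ and $\dot N_i'<1$. By (14) and monotonicity,
$$
w_i(N_i)\ge w_j(N_j)\ge w_j(N_j')\ge w_i(N_i')\ge w_i(N_i).
$$
So $w_i$ and $w_j$ share a flat level, a contradiction. Hence $N\le N'$, and by symmetry $N=N'$.

Now let $X_m(s)=\log\pi_m+W_m(s)-s/2$, with independent standard Wiener processes $W_m$, and let $\underline X_m$ be the running minimum of $X_m$. Every flat level of $\underline X_m$ equals $\underline X_m(s)$ for some rational $s>0$. These variables have no atoms and are independent across $m$. So the claim applies almost surely to $w=\underline X$.

*Step 2: The DGF rule also ranks by running minima.* Let $\vartheta(t)$ be the $(K+1)$-th largest score, and suppose that $\vartheta$ is nonincreasing. A cell whose score is below $\vartheta$ is not probed. If a score was below $\vartheta(t)$ at some time $s\le t$, it therefore stays frozen from $s$ to $t$, and that cell is not probed at $t$.

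Consequently, the cells probed at $t$ have running minima at least $\vartheta(t)$. The other cells have running minima at most $\vartheta(t)$. So the probed cells form a top set of the running minima.

In discrete time, $\vartheta$ is indeed nonincreasing, because the $M-K$ unprobed cells keep their scores.

*Step 3: Convergence.* Generate the observations of each cell in advance. Let $X_m^h(kh)$ be $\log\pi_m^h$ plus its first $k$ LLRs, interpolated linearly.

By (8) and the Lindeberg invariance principle, the partial sums of $\xi-1$ converge to a Wiener process. Over the first $s/h$ observations, the sum of $(\xi-1)^2$ tends to $s$ and the largest $|\xi-1|$ tends to zero, both in probability. Expanding the logarithm shows that $X^h$ converges in law to $X$. By Skorokhod's representation, we may assume that the convergence is almost sure and locally uniform.

Fix such an outcome. The paths $N^h$ are uniformly Lipschitz. Let $N$ be any subsequential limit, so that $\dot N^h\to\dot N$ weakly and $\dot N\in\mathcal A$. Write $s_h=h\lfloor s/h\rfloor$. Step 2 gives
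$$
\int_0^t\sum_m\dot N_m^h(s)\,\underline X_m^h(N_m^h(s_h))\,ds=\int_0^t\max_{a\in\mathcal A}\sum_m a_m\,\underline X_m^h(N_m^h(s_h))\,ds .
$$
In the limit, this identity gives (14) with $w=\underline X$. By Step 1 the limit is unique. Thus $N^h\to N$ and $S^h\to S$, where $S_m=X_m\circ N_m$.

The same identity holds with $X^h$ in place of $\underline X^h$. Its limit gives (4) with $a=\dot N$.

*Step 4: The limit is a selection rule.* Let $\Phi(x)$ be smooth with compact support. By Lemma 3 and $\mathbf E_0\|Z^h(nh)\|=1$, the process
$$
\Phi(S^h(t))-\sum_m\int_0^tL_m\Phi(S^h(s_h))\,dN_m^h(s),\qquad t\in h\mathbb N,
$$
is a martingale up to an error that vanishes in $L^1$ on bounded intervals. It is uniformly bounded on such intervals.

Hence $\Phi(S(t))-\sum_m\int_0^tL_m\Phi(S)\,dN_m$ is a martingale in the filtration of $(S,N)$. This martingale problem says that the processes $Y_m=S_m-\log\pi_m+N_m/2$ satisfy Definition 2, with $a$ a progressively measurable version of $\dot N$.

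*Step 5: Uniqueness in law.* Take any selection rule satisfying (4). For $i\ne j$, the occupation formula gives
$$
\int_0^\infty\mathbf 1\{S_i=S_j\}(a_i+a_j)\,dt=0 .
$$
A fractional effort would require a second fractional effort, and (4) would force the two scores to be equal. So at almost every time, exactly $K$ cells are probed, and their scores are strictly above the others.

We next show that $\vartheta$ is nonincreasing. For rational $y$ and $|I|=M-K$, put
$$
\Psi_I=\sum_{m\in I}\big((S_m-y)^+\big)^3 .
$$
If $I$ minimizes $\Psi_I$ and contains a probed cell $m$, then $S_m\le y$. Otherwise, replacing $m$ by an unprobed cell outside $I$ would lower the sum. Hence the Itô differential of $\Psi_I$ vanishes while $I$ is a minimizer.

By Tanaka's formula, $\min_I\Psi_I$ equals its initial value, plus the integral of the differential of a minimizer, minus a nondecreasing process. It is therefore nonincreasing. It vanishes exactly when $\vartheta\le y$, so $\vartheta$ is nonincreasing.

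By Knight's theorem, $Y_m=W_m\circ N_m$ for independent Wiener processes $W_m$, possibly on an enlarged space. By Step 2, $N$ solves (14) with $w=\underline X$. By Step 1, $(S,N)$ is the same function of $X$ as in Step 3. ∎

### C. Proofs of Theorem 1 for the Wiener Model and of Theorem 4

Take ternary pairs with $r=\frac12$ and $q-p\downarrow0$. They satisfy (1) and form a weak-signal sequence. Lattice priors $\pi^h\to\pi$ exist because $\rho\to1$.

By (9) and the Arzelà–Ascoli theorem, a subsequence of their values $V^h$ converges to a function $\tilde V$, uniformly over $t\ge0$ and $\|z\|=1$. The limit is regular in $z$ and satisfies (9). We will show that $\tilde V=V$.

**Lemma 5.** *Under every Wiener selection rule, $\tilde V(t,Z(t))$ is a $\mathbf P_0$-supermartingale, and every strategy has $J_u\le\tilde V(0,\pi)$. Along every weak-signal sequence,*
$$
\limsup_{h\to0}\ \sup_\Gamma\ \mathbf E\,u(h\tau_d)\le\tilde V(0,\pi).
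$$

*Proof.* Let $k_\epsilon$ be a smooth probability density with compact support in $(0,\epsilon)\times(-\epsilon,\epsilon)^M$. Put
$$
\Phi_\epsilon(t,x)=\int\tilde V(t+s,e^{x+y})\,k_\epsilon(s,y)\,ds\,dy .
$$
By (9), $|\Phi_\epsilon(t,x)-\tilde V(t,e^x)|\le\gamma_\epsilon\|e^x\|$, where $\gamma_\epsilon=\omega(\epsilon)+e^\epsilon-1\to0$.

Define $\Phi_\epsilon^h$ in the same way from the ternary values $V^h$. For fixed $\epsilon$, these functions satisfy the bounds of Lemma 3 with a common constant, and their derivatives converge to those of $\Phi_\epsilon$.

Since $T_A$ commutes with translations in $x$, (10) gives $T_A\Phi_\epsilon^h(t+h,x)\le\Phi_\epsilon^h(t,x)$. Apply Lemma 3, divide by $h$, and let $h\to0$. As $\mathcal A$ is the convex hull of the indicators of $K$-element sets, we obtain
$$
\Big(\partial_t+\sum_m a_mL_m\Big)\Phi_\epsilon\le0\qquad\text{for all }a\in\mathcal A. \tag{15}
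$$

By Itô's formula, $\Phi_\epsilon(t,S(t))$ is a nonnegative supermartingale under every Wiener selection rule. Letting $\epsilon\to0$ gives the same for $\tilde V(t,Z(t))$. Optional sampling, (3) and $\tilde V\ge uG$ then give $J_u\le\tilde V(0,\pi)$.

Now take any weak-signal sequence and any strategy. By Lemma 3 and (15), the conditional mean increment of $\Phi_\epsilon$ in one step is at most $o(h)\|Z\|$. Summing over the first $\lceil t_0/h\rceil$ steps gives
$$
\mathbf E\,u(h\tau_d)\le\tilde V(0,\pi)+2\gamma_\epsilon+u(t_0)+o(1),
$$
uniformly over strategies. Let $h\to0$, then $\epsilon\to0$ and $t_0\to\infty$. ∎

It remains to show that the DGF rule attains these bounds. Under this rule, define
$$
d(t,z)=\frac{\tilde V(t,z)-u(t)G(z)}{\|z\|},\qquad \tau_\eta=\inf\{t:\ d(t,Z(t))\le\eta\}.
$$
Let $\tau^h_\eta$ be the first multiple of $h$ at which $d(t,Z^h(t))\le\eta$. Since $d\le u(t)$, these times have a deterministic bound for each $\eta>0$.

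The function $\eta\mapsto\mathbf E_0\tau_\eta$ is monotone. Let $\eta>0$ be one of its continuity points. Then $\tau_{\eta'}\downarrow\tau_\eta$ almost surely as $\eta'\uparrow\eta$.

Use the coupling of Lemma 4. On compact intervals before $\tau_\eta$, $d$ stays strictly above $\eta$, so $\liminf\tau^h_\eta\ge\tau_\eta$. At $\tau_{\eta'}$ we have $d<\eta$, so $\limsup\tau^h_\eta\le\tau_{\eta'}$. Hence
$$
\big(\tau_\eta^h,Z^h(\tau_\eta^h)\big)\to\big(\tau_\eta,Z(\tau_\eta)\big)\qquad\text{almost surely}. \tag{16}
$$
These variables are uniformly integrable, by Doob's inequality and $\mathbf E_0Z_m^h(nh)^2\le(1+h)^n$.

Along the ternary subsequence, $|V^h-\tilde V|<\eta\|z\|$ for small $h$. Then $V^h>uG$ at all steps before $\tau_\eta^h$. The martingale property in Appendix A, applied to the reward $u(h\,\cdot)$, gives
$$
V^h(0,\pi^h)=\mathbf E_0V^h\big(\tau^h_\eta,Z^h(\tau_\eta^h)\big).
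$$
By (16),
$$
\tilde V(0,\pi)=\mathbf E_0\tilde V\big(\tau_\eta,Z(\tau_\eta)\big). \tag{17}
$$

Let $\eta\downarrow0$ through continuity points. Then $\tau_\eta$ increases to the first time $\tau_0\le\infty$ at which $d=0$. The event $\{\tau_\eta>t\}$ contributes at most $u(t)$ to (17). On its complement, dominated convergence applies. Thus
$$
\tilde V(0,\pi)\le\mathbf E_0\big[u(\tau_0)G(Z(\tau_0));\ \tau_0\le t\big]+u(t).
$$
Letting $t\to\infty$ shows that the DGF strategy with stopping time $\tau_0$ attains the bound of Lemma 5.

The same argument applies to $u(t+\cdot)$ and to every prior. Therefore $\tilde V=V$ and $\tau_0=\tau^*$, which proves Theorem 1. By optional sampling, the supermartingale $V(t\wedge\tau^*,Z(t\wedge\tau^*))$ has constant mean, so it is a martingale.

Finally, (16) and the uniform integrability hold along every weak-signal sequence. The reward of the DGF strategy that stops at $\tau^h_\eta$ thus converges to $\mathbf E_0[u(\tau_\eta)G(Z(\tau_\eta))]$. By (17), this is at least $V(0,\pi)-\eta$. Together with Lemma 5, this proves Theorem 4. ∎

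### D. Proofs of Theorem 2 and Corollary 1

Enumerate as $u_1,u_2,\dots$ the functions that equal one on $[0,s]$, vanish on $[s',\infty]$ and are linear in between, for rationals $0\le s<s'$. Let $\mathcal T$ be the set of randomized stopping times of the DGF process, identified with the corresponding DGF strategies. We first check that $\mathcal T$ is convex and compact, in a topology for which each $J_{u_k}$ is affine and continuous.

In the ternary model, describe a stopping rule by the probabilities of stopping at step $n$ given the first $n$ rounds of observations. These arrays form a convex set that is compact in the product topology. Each $J_{u_k}$ is linear in finitely many entries.

In the Wiener model, we use the theorem of Baxter and Chacon [15]. It states that the randomized stopping times with values in $[0,\infty]$ form a convex compact set, for the weakest topology that makes $\tau\mapsto\mathbf E_0[H\varphi(\tau)]$ continuous for all integrable $H$ and all $\varphi\in C[0,\infty]$.

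The process $u_k(t)G(Z(t))$ is continuous, vanishes after a fixed time, and has an integrable supremum. Its piecewise linear interpolations are finite sums of terms $H\varphi(t)$, and they converge to it in expected supremum norm. Hence $J_{u_k}$ is continuous.

Now fix $\Gamma$ and $n$. Suppose that no element of $\mathcal T$ satisfies $J_{u_k}\ge J_{u_k}(\Gamma)$ for all $k\le n$. Then the vector $(J_{u_k}(\Gamma))_{k\le n}$ lies outside the closed convex set
$$
\big\{(J_{u_k}(\tau))_{k\le n}:\ \tau\in\mathcal T\big\}-[0,\infty)^n .
$$
Strict separation gives weights $\lambda_k\ge0$ with sum one such that, for $u=\sum_k\lambda_ku_k\in\mathcal U$, the strategy $\Gamma$ is better than every DGF strategy. This contradicts Theorem 1.

By compactness, a single element of $\mathcal T$ satisfies these inequalities for all $k$. Letting $s,s'\downarrow t$ gives (6). ∎

*Proof of Corollary 1.* (a) The process $G(Z)$ is a submartingale. If $\Gamma$ stops by time $t$ and $\tau$ is the stopping time of $\Gamma^*$, then (6) gives
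$$
1-P_e(\Gamma)\le\mathbf E_0[G(Z(\tau));\ \tau\le t]\le\mathbf E_0G(Z(t)).
$$
The right side is the success probability of the DGF strategy that stops at $t$.

(b) If $1-P_e(\Gamma)\le G(\pi)$, stop at once. Otherwise take $\Gamma^*$, which has $P_e(\Gamma^*)\le P_e(\Gamma)$. If the two error probabilities are equal, (6) orders the laws of $\tau_d$ given $\tau_d<\infty$, and we are done.

If they differ, force $\Gamma^*$ to stop by time $s$. In discrete time, interpret a noninteger $s$ by randomizing between the adjacent integers. The success probability is continuous in $s$, equals $G(\pi)$ at $s=0$, and eventually exceeds $1-P_e(\Gamma)$. Choose $s$ at which it equals $1-P_e(\Gamma)$.

Inequality (6) still holds. Before the latest forced stop, its left side has not decreased, and from then on its left side equals $1-P_e(\Gamma)$. The case of equal error probabilities now applies. ∎

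### E. Proof of Theorem 3

For $u=u_c$, we have $V(t,z)=u_c(t)v(z)$ with $v$ regular. Let $\bar v$ be the value of $v$ at the uniform prior. Convexity and symmetry give $v(z)\ge\bar v\|z\|$.

Since $1-u_c(t)\le ct$, every strategy satisfies $1-J_{u_c}\le R$. Hence
$$
1-v(\pi)\le R^*(\pi),\qquad \bar v\ge1-\bar R. \tag{18}
$$

Under $\Gamma_c$, the stopped process $u_c(t\wedge\tau^*)\,v(Z(t\wedge\tau^*))$ is a martingale, by Appendices A and C. Integration by parts gives
$$
v(\pi)=\mathbf E_0\,v(Z(t\wedge\tau^*))-c\,\mathbf E_0\int_0^{t\wedge\tau^*}v(Z(s))\,ds .
$$
In discrete time, the same identity holds with a sum over $s<t\wedge\tau^*$, because $Bv=(1+c)v$ before stopping.

Use $\bar v\|z\|\le v(z)\le\|z\|$, the equality $v=G$ at stopping, and (2). This gives
$$
v(\pi)\le\mathbf P(\tau_d\le t)+\mathbf P(\tau^*>t)-c\,\bar v\,\mathbf E(t\wedge\tau^*).
$$
Thus $\mathbf E\tau^*<\infty$. Letting $t\to\infty$ and using $\bar v\le1$,
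$$
\bar v\,R(\Gamma_c)\le P_e+c\,\bar v\,\mathbf E\tau^*\le1-v(\pi).
$$
Together with (18), this proves (7).

For the last assertion, let $\mathcal S=\{w\in[0,\infty)^{M-1}:v(1,w)\le1\}$. The strategy stops exactly when the likelihoods of the other cells, divided by that of the leader, lie in $\mathcal S$. Since $v$ is regular and $v\ge G$, the set $\mathcal S$ is a closed, convex, symmetric subset of $[0,1]^{M-1}$. It is also closed under decreasing coordinates.

Let $b$ be the largest $s$ with $(s,0,\dots,0)\in\mathcal S$. Then
$$
\{w\ge0:\ \|w\|\le b\}\ \subseteq\ \mathcal S\ \subseteq\ [0,b]^{M-1},
$$
which gives both bounds on the stopping time. Finally, $b>0$ because $\Gamma_c$ stops in finite time, when all likelihoods are positive. ∎
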